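# GAUSSIAN EQUIVALENCE, UP TO A FRACTION OF THE SAMPLE, FOR THE RATE FUNCTION OF A CENSORED RECURRENT EVENT PROCESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider $n$ i.i.d. recurrent event processes with a bounded rate, a bounded number of events, a terminal event, independent censoring and a positive probability of complete follow-up. With no assumption on the dependence between events, we transform the data into a Gaussian vector with known covariance, centered at $O(n^{1-\eta})$ coefficients of the rate function. The total variation error is $O(n^{-A})$ for any prescribed $A$. Near any law whose efficient covariance operator is invertible on $\mathbb L_\infty$, we also prove a converse. For Hölder smoothness above $1/2$ and every bounded loss, the local minimax risk then lies asymptotically between those of one Gaussian shift at sample sizes $(1+\varepsilon)n$ and $(1-\varepsilon)n$. When the stochastic intensity is bounded and the rate is bounded below, we deduce the exact adaptive MISE constant over periodic Sobolev classes and the necessity of a logarithmic loss in pointwise adaptation. The main tool is a two-sided comparison of a general i.i.d. sample with a Gaussian vector, in dimension close to $n$.

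*Key words and phrases:* Adaptive estimation, asymptotic equivalence, censoring, minimax risk, recurrent event process, white noise.

## 1. Introduction

Hospital admissions, relapses and insurance claims can happen several times to one subject. Follow-up is cut short by death or censoring, and the events of a subject depend on each other in a way that is seldom known. The rate function $\lambda$, the derivative of the mean number of events, is meaningful whatever this dependence may be.

Estimators of the integral of $\lambda$ were studied by Lawless and Nadeau (1995) and Ghosh and Lin (2000), and made efficient by Cortese and Scheike (2022). For $\lambda$ itself, Bartoszyński et al. (1981) worked under a Poisson assumption, which Chiang, Wang, and Huang (2005) removed. Bouaziz, Comte, and Guilloux (2013), hereafter BCG, allowed a terminal event and proved oracle inequalities for a kernel estimator with a data-driven bandwidth. Their variance bounds are proportional to the maximal number of events. Their pointwise rate has a logarithmic loss, which they conjectured to be unavoidable.

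These results concern particular estimators and losses. Behind them is the question of how much information the data carry about $\lambda$. For densities and Poisson processes, the answer is the equivalence with white noise proved by Nussbaum (1996) and Brown et al. (2004), whose rate was found by Ray and Schmidt-Hieber (2018). Without smoothness, Carter (2002) compared a multinomial vector with a Gaussian one, for slightly fewer than $\sqrt n$ cells. In all these models the unknown function determines the law of the data, and the cell counts are independent or multinomial. Neither property holds for recurrent events, and the censoring law is a further unknown.

In this paper we answer the question for recurrent events, at the price of an arbitrarily small fraction $\varepsilon$ of the sample. Under the process assumptions of BCG alone, an explicit transformation turns the data into a Gaussian observation of the coefficients of $\lambda$ (Theorem 2). Locally, and under an invertibility condition, we identify the Gaussian shift that can be reached from the data and from which the data can be simulated back (Theorem 3). We do not prove equivalence at equal sample sizes. In exchange, on spaces of dimension up to order $n^{1-\eta}$ the error is smaller than any prescribed power of $n$. Quadratic risks and adaptation results therefore transfer too, which Le Cam equivalence does not guarantee.

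Both results rest on a general comparison (Theorem 1) that we have not found in the literature. The closest constructions we know are the reductions of Ma and Wu (2015) and Lou, Bresler, and Pananjady (2024), which act coordinate by coordinate between specified families and also trade signal for accuracy. Multipliers with prescribed moments come from the wild bootstrap (Mammen (1993)). Completing a random variance by Gaussian noise is a device from martingale limit theory (Bolthausen (1982)). We also use the redistribution algorithm of Efron (1967) and the augmented weighting of Robins and Rotnitzky (1992).

Section 2 sets up the model. Section 3 states the general comparison, Section 4 treats recurrent events, and Section 5 draws consequences for the MSE and the MISE. Section 6 discusses the limits of the results. The proofs are in Section 7, and two technical lemmas are proved in Section 8.

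## 2. Notation and Assumptions

### 2.1. Notation

Functions are defined on $[0,\tau]$, with norms $\|\cdot\|_p$ and $\|\cdot\|=\|\cdot\|_2$. The Euclidean norm is $|\cdot|$. For symmetric matrices and operators, $\preceq$ is the usual order and $Q_+$ is the positive part of $Q$. The letter $Z$ denotes a standard Gaussian vector independent of everything else.

Two laws, or two variables with these laws, are *within* $r$ if their total variation distance is at most $r$. A *randomization* is a Markov kernel that does not depend on the unknown parameter. Throughout, $\varepsilon,\eta\in(0,1)$ and $A>0$ are arbitrary and fixed, and $n$ is large enough. The constants in $\lesssim$ and $O(\cdot)$ may depend on $\varepsilon,\eta,A$ and on the constants of the assumptions.

### 2.2. Process assumptions

Let $N^*$ count the recurrent events, with no jump after the terminal time $D$, and let $C$ be the censoring time. We observe $n$ independent copies of
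$$T=D\wedge C,\qquad I(D\le C),\qquad N(\cdot)=N^*(\cdot\wedge C).$$
Let $P$ be the law of $(N^*,D)$, and let $F$ and $G$ be the distribution functions of $D$ and $C$. The rate is defined by $\mathbb E N^*(t)=\int_0^t\lambda$. We write $N^*(g)=\int_0^\tau g\,dN^*$ and $g_{>t}=gI(\cdot>t)$. The filtration generated by $N^*(t)$ and $I(D\le t)$ is $(\mathcal F_t)$.

**Assumption 1.** $C$ is independent of $(N^*,D)$, and $\mathbb P[D=C]=0$.

**Assumption 2.** $1-F(\tau)\ge c_F>0$, $1-G(\tau)\ge c_G>0$, $N^*(\tau)\le c_\tau$ almost surely, and $\|\lambda\|_\infty\le c_\lambda$.

These assumptions are those of BCG. We set
$$\sigma^2(t)=\frac{\lambda(t)}{1-G(t-)},\qquad \kappa([0,t])=\frac1{1-G(t)}-1 .$$
Thus $\kappa$ is a measure on $[0,\tau]$ of mass at most $1/c_G-1$.

### 2.3. Functional assumptions

A finite-dimensional space $V$ of functions, which may depend on $n$, is *admissible* if
$$\|g\|_\infty^2\le n^{1-\eta}\|g\|^2\quad\text{for all }g\in V .$$
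An orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_d)^\top$ then satisfies $|\varphi(t)|^2\le n^{1-\eta}$ almost everywhere, so $d\le\tau n^{1-\eta}$. Regular histograms and trigonometric polynomials give examples with $d$ of this order. Our bounds are uniform over admissible spaces.

## 3. Comparison of an I.I.D. Sample with a Gaussian Vector

**Lemma 1.** *For every $\gamma\in(0,1)$ and every integer $q\ge3$, there is a random pair $(w,s)$ with finitely many values such that $s\ge0$, $\mathbb E s\le1+\gamma$ and*
$$\chi(z):=\mathbb E\exp(zw-sz^2/2)=1+z+O(z^{q+1})\quad\text{as }z\to0 .$$

Take $\gamma=\varepsilon/12$ and $q$ with $\eta(q+1)/2\ge A+1$. Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^d$. Independently, draw i.i.d. copies $(w_i,s_i)$ of $(w,s)$ and a Poisson variable $\nu$ of mean $n_1=(1-\gamma)n$. Set $\hat X=0$ if $\nu>n$, and otherwise
$$\hat X=\frac1{n_1}\sum_{i\le\nu}w_iX_i+\Big(\frac{1+\varepsilon}{n}I-\frac1{n_1^2}\sum_{i\le\nu}s_iX_iX_i^\top\Big)_+^{1/2}Z. \tag{3.1}$$
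The multipliers are chosen so that the moments of $X$ of orders $2,\dots,q$ cancel between the two terms.

**Theorem 1.** *Let $d\le n$. The constants below depend only on $\varepsilon,\eta,A$.*

(a) *For every law of $X$ with $|X|^2\le n^{1-\eta}$ and $\mathbb E XX^\top\preceq I$, the vector $\hat X$ is within $O(n^{-A})$ of $\mathcal N\big(\mathbb EX,\frac{1+\varepsilon}nI\big)$.*

(b) *Let $\Pi_0$ be a probability on a standard Borel space. Let $X$ be a function on this space that is centered under $\Pi_0$ and satisfies the two bounds in* (a). *For $\theta$ such that $|\langle\theta,X\rangle|\le n^{-\eta}$ almost surely, let $d\Pi_\theta=(1+\langle\theta,X\rangle)d\Pi_0$. There is a randomization that maps $\mathcal N\big(\theta,\frac{1}{(1+\varepsilon)n}I\big)$ to within $O(n^{-A})$ of $\Pi_\theta^{\otimes n}$, for all such $\theta$.*

**Remark 1.** No randomization achieves (a) with $\eta=0$. Let $X=\sqrt n$ with probability $p/n$ and $X=0$ otherwise. When $p=1$, the whole sample vanishes with probability at least $1/4$. The law of any output under $p=1$ therefore dominates one quarter of its law under $p=0$. The laws $\mathcal N(p,1+\varepsilon)$ violate this on a half-line.

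## 4. Gaussian Form of the Recurrent Event Model

### 4.1. A data-driven transformation

Let $V$ be admissible, with orthonormal basis $\varphi$, and let $\theta=\int\varphi\lambda$. Split the subjects into $J=\lfloor n/m\rfloor$ batches of size $m=\lceil\log^2n\rceil$. In batch $j$, compute the ordinary Kaplan-Meier estimator $\hat G_j$ of $G$ and
$$\hat\theta_j=\frac1m\sum_{i\in\text{batch }j}\int_0^\tau\frac{\varphi(t)\,dN_i(t)}{1-\hat G_j(t-)} . \tag{4.1}$$
Set $\hat\theta_j=0$ if no $T_i$ in the batch exceeds $\tau$. Let $\bar\theta$ be the mean of the first $J_0=\lceil\varepsilon J/4\rceil$ of these vectors, and let
$$\tilde\Sigma=\frac\varepsilon4I+\frac m{J_0}\sum_{j\le J_0}(\hat\theta_j-\bar\theta)(\hat\theta_j-\bar\theta)^\top .$$
Apply (3.1), with parameters $(\varepsilon/4,\eta/2,2A)$, to the remaining $J_1=J-J_0$ vectors $X_j=\sqrt m\,\tilde\Sigma^{-1/2}(\hat\theta_j-\bar\theta)$. The output is
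$$\hat\theta=\bar\theta+m^{-1/2}\tilde\Sigma^{1/2}\hat X,\qquad\hat\Sigma=\frac{(1+\varepsilon/4)\,n}{mJ_1}\,\tilde\Sigma .$$
None of the constants of Assumption 2 enters this computation.

Define the quadratic form
$$\Gamma^*(g)=\mathbb V[N^*(g)]+\int(1-F(t))\,\mathbb V[N^*(g_{>t})\mid D>t]\,\kappa(dt),$$
and identify its restriction to $V$ with a matrix. By the Cauchy-Schwarz inequality,
$$\Gamma^*(g)\le\mathbb E N^*(g)^2+\int\mathbb EN^*(g_{>t})^2\,\kappa(dt)\le c_\tau\int g^2\sigma^2. \tag{4.2}$$

**Theorem 2.** *Uniformly over all $(P,G)$ satisfying Assumptions 1 and 2, the pair $(\hat\Sigma,\hat\theta)$ is within $O(n^{-A})$ of*
$$\big(\hat\Sigma,\ \theta+n^{-1/2}\hat\Sigma^{1/2}Z\big).$$
*Moreover, $\frac\varepsilon4I\preceq\hat\Sigma\preceq(1+\varepsilon)\Gamma^*+\varepsilon I$ with probability $1-O(n^{-A})$.*

**Remark 2.** Let $\hat\sigma^2$ be the largest eigenvalue of $\hat\Sigma$. Adding Gaussian noise of covariance $(\hat\sigma^2I-\hat\Sigma)/n$ gives the standard sequence model $\theta+\hat\sigma Z/\sqrt n$, with a known noise level. Every estimator, test or confidence set for that model can thus be used on censored recurrent events, whatever their dependence.

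### 4.2. The efficient experiment

Fix $(P_0,G_0)$ satisfying Assumptions 1 and 2, with rate $\lambda_0$. In this subsection and in Section 5, $\sigma^2$ and $\kappa$ refer to this pair, and constants and randomizations may depend on it. For $0<\delta\le c_G/2$, let $\mathcal U(\delta)$ be the set of pairs $(P,G)$ that satisfy Assumption 1 and
$$|dP/dP_0-1|\le\delta,\qquad\|G-G_0\|_\infty\le\delta .$$
The dependence, the terminal event and the censoring all vary nonparametrically in this set.

For bounded $g$, let $M_t^g$ be a right-continuous version of $\mathbb E_0[N^*(g)\mid\mathcal F_t]-\int g\lambda_0$. Set
$$S_g=M_\tau^g+\int(M^g_\tau-M^g_t)\,\kappa(dt).$$
Then $\mathbb E_0S_g=0$ and $|S_g|\le2c_\tau\|g\|_\infty/c_G$. Define $\Gamma$ by
$$\langle f,\Gamma g\rangle=\mathbb E_0[N^*(f)S_g]=\mathbb E_0[M^f_\tau M^g_\tau]+\int\mathbb E_0[(M^f_\tau-M^f_t)(M^g_\tau-M^g_t)]\,\kappa(dt). \tag{4.3}$$
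This operator is symmetric and nonnegative. It is bounded on $\mathbb L_\infty$ by the bound on $S_g$, and on $\mathbb L_2$ as in (4.2).

**Assumption 3.** $\Gamma$ is a bijection of $\mathbb L_\infty[0,\tau]$.

Proposition 1 below gives a simple sufficient condition. For $\|h\|_\infty$ small, the law
$$dP_h=(1+S_{\Gamma^{-1}h})\,dP_0$$
has rate exactly $\lambda_0+h$ on $[0,\tau]$, by (4.3), and $(P_h,G_0)\in\mathcal U(\delta)$.

Let $\mathcal G_k(\lambda)$ be the law of the Gaussian process $(Y(g))_{g\in\mathbb L_2}$ with mean $\int g\lambda$ and covariance $\langle f,\Gamma g\rangle/k$.

**Theorem 3.** *Under Assumptions 1 to 3, there is $\delta>0$, depending only on $\varepsilon$ and $c_G$, such that the following holds for every admissible $V$.*

(a) *There is a randomization of the $n$ observations that is within $O(n^{-A})$ of the restriction of $\mathcal G_{(1-\varepsilon)n}(\lambda)$ to $g\in V$, for all $(P,G)\in\mathcal U(\delta)$.*

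(b) *There is a randomization of $\mathcal G_{(1+\varepsilon)n}(\lambda_0+h)$ that is within $O(n^{-A})$ of the law of the $n$ observations under $(P_h,G_0)$, for all $h\in V$ with $\|h\|_\infty\le n^{-\eta}$.*

Let $\mathcal H$ be any set of functions with $\|h\|_\infty\le n^{-\eta}$, and let $\ell(\cdot,h)$ be any loss with values in $[0,1]$. Both may depend on $n$, and decisions may be randomized. Denote by $\mathcal R_n$ the minimax risk over the pairs in $\mathcal U(\delta)$ with $\lambda-\lambda_0\in\mathcal H$. Denote by $\mathcal R^{\mathcal G}_k$ the minimax risk in the experiment $(\mathcal G_k(\lambda_0+h))_{h\in\mathcal H}$.

**Corollary 1.** *In the setting of Theorem 3, suppose that every $h\in\mathcal H$ satisfies $\|h-h'\|\le\Delta$ for some $h'\in V$ with $\|h'\|_\infty\le n^{-\eta}$. Then, uniformly in the loss,*
$$\mathcal R^{\mathcal G}_{(1+\varepsilon)n}-r_n\ \le\ \mathcal R_n\ \le\ \mathcal R^{\mathcal G}_{(1-\varepsilon)n}+r_n,\qquad r_n\lesssim n^{-A}+\sqrt n\,\Delta .$$
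*In particular, the inequalities hold with $r_n\to0$ if $\mathcal H$ lies in a fixed Hölder ball of order $\beta>1/2$.*

If $\mathcal H\subset V$, then $\Delta=0$. No smoothness is then needed, and the loss may be as large as any fixed power of $n$.

## 5. The MSE and MISE under a Bounded Intensity

**Assumption 4.** Under $P_0$, the process $N^*$ has an $(\mathcal F_t)$-intensity bounded by a constant $c_\alpha$ on $[0,\tau]$, and $\inf\lambda_0>0$.

Subject to this bound, the intensity may be any measurable function of the past.

**Proposition 1.** *Assumptions 1, 2 and 4 imply Assumption 3. Moreover, there are integral operators $K_1,K_2,K_3$ with bounded kernels, and a constant $c$, such that*
$$\Gamma=\sigma^2+K_1,\qquad\Gamma^{-1}=\sigma^{-2}+K_2,\qquad\Gamma^*\preceq\sigma^2+K_3+c\delta\ \text{ for all }(P,G)\in\mathcal U(\delta).$$

### 5.1. Pointwise risk

**Corollary 2.** *Suppose that Assumptions 1, 2 and 4 hold, and that $\lambda_0$ and $G_0$ are continuous at $t_0\in(0,\tau)$. There are $\delta>0$ and a neighborhood $U$ of $t_0$ such that* (a) *and* (b) *hold for every admissible space $V$ of functions supported in $U$.*

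(a) *When run with a small enough value in place of $\varepsilon$, the transformation of Remark 2 has $\hat\sigma^2\le(1+\varepsilon)\sigma^2(t_0)$ with probability $1-O(n^{-A})$, uniformly on $\mathcal U(\delta)$.*

(b) *Theorem 3*(b) *holds with $\mathcal N\big(\int\varphi h,\ (1-\varepsilon)\sigma^2(t_0)I/n\big)$ in place of $\mathcal G_{(1+\varepsilon)n}(\lambda_0+h)$.*

(c) *Let $a,\beta,L>0$. Suppose that an estimator of $\lambda(t_0)$ has MSE $O(n^{-a-2\beta/(2\beta+1)})$ under $(P_0,G_0)$. Then its MSE is at least of order $(\log n/n)^{2\beta/(2\beta+1)}$ under $(P_{h_n},G_0)$, for some $h_n$ in the Hölder ball with parameters $(\beta,L)$.*

Near $t_0$, the problem is therefore white noise of variance $\sigma^2(t_0)/n$ up to a factor $1\pm\varepsilon$, and the data-driven transformation reaches this level.

If $\lambda_0$ has smoothness greater than $\beta$, any estimator that adapts up to logarithms satisfies the hypothesis of (c). This confirms the conjecture of BCG. Over their whole model the conjecture is a variant of the classical result of Lepski (1990) and Brown and Low (1996). Part (c) shows that the loss occurs at each of the laws considered here.

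### 5.2. Global risk

Let $(\varphi_k)_{k\ge1}$ be the trigonometric basis of $\mathbb L_2[0,\tau]$, ordered by frequency. Put $\mathcal S_\beta(h)=\sum_kk^{2\beta}\langle h,\varphi_k\rangle^2$, $\Lambda(\tau)=\int_0^\tau\sigma^2$, and
$$\rho_n=\big((2\beta+1)L\big)^{1/(2\beta+1)}\Big(\frac{\beta\,\Lambda(\tau)}{(\beta+1)\tau n}\Big)^{2\beta/(2\beta+1)} .$$
This is the bound of Pinsker (1980) at noise variance $\Lambda(\tau)/(\tau n)$.

We use a standard blockwise Stein rule (see Tsybakov (2009, Chap. 3)). Apply Section 4.1 to the first $\lfloor\sqrt n\rfloor$ basis functions, with $\eta=1/3$ and $A=4$. Keep the coordinates $k\le\log^4n$ unchanged. Cut the others into consecutive blocks $B$ of length between $\log^3n$ and $3\log^3n$. With $t_B=\sum_{k\in B}\hat\Sigma_{kk}/n$, replace $\hat\theta_B$ by
$$\big(1-t_B/|\hat\theta_B|^2\big)\,\hat\theta_B\ I\big(|\hat\theta_B|^2>(1+\log^{-1/2}n)\,t_B\big).$$
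Let $\hat\lambda$ be the resulting function, projected on the $\mathbb L_2$-ball of radius $n$. It depends only on the data and on $\varepsilon$.

**Corollary 3.** *Suppose that Assumptions 1, 2 and 4 hold, that $\beta>1/2$, $L>0$ and $\mathcal S_\beta(\lambda_0)<\infty$. Consider the maximal MISE over the pairs in $\mathcal U(\delta)$ with $\mathcal S_\beta(\lambda-\lambda_0)\le L$. For every estimator it is at least $(1+o(1))\rho_n$. For $\hat\lambda$ it is at most $(1+c(\varepsilon+\delta)+o(1))\rho_n$, where $c$ depends only on $(P_0,G_0)$.*

The factor $c_\tau\Lambda(\tau)$ in the bounds of BCG thus becomes $\Lambda(\tau)$. The exact constant does not involve the dependence between events.

## 6. Concluding Remarks

Theorem 2 is global and leaves the dependence free. Theorem 3 is local, requires Assumption 3, and uses randomizations that depend on $(P_0,G_0)$. Corollaries 2 and 3 show that, for the MSE and the MISE under Assumption 4, the data-driven transformation loses only an arbitrarily small factor. We have not treated unbounded numbers of events or the case $\varepsilon=0$. Theorem 1 uses no feature of counting processes, and can be applied to other models that have a bounded unbiased estimating function.

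## 7. Proofs

We use the matrix Bernstein inequality (Tropp (2012, Thm. 1.4)) in the following form. If $Q_i$ are independent $d\times d$ matrices with $0\preceq Q_i\preceq aI$ and $\sum\mathbb EQ_i\preceq\mu I$, then
$$\mathbb P\Big[\big\|\textstyle\sum(Q_i-\mathbb EQ_i)\big\|_{\rm op}>x\Big]\le2d\exp\Big(-\frac{x^2}{2a(\mu+x)}\Big). \tag{7.1}$$
It also holds for sums over a finite Poisson process, which are total variation limits of binomial sums with the same mean.

Define the Hermite polynomials by $\exp(zw-sz^2/2)=\sum_kH_k(w,s)z^k/k!$. In particular, $H_0=1$, $H_1=w$ and $H_2=w^2-s$.

### 7.1. Proof of Theorem 1

Both parts follow from one lemma.

**Lemma 2.** *Let $\Xi_0$ be a finite measure on a space $\mathcal O$, and let $v:\mathcal O\to\mathbb R^d$. Let $\Xi(do,dw,ds)=\Xi_0(do)\pi_o(dw,ds)$, where each $\pi_o$ is a measure on $[-B,B]\times[0,B]$ of mass at most $B$. Suppose that, for some $r\le1$ and $\gamma\in(0,1/3)$,*
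$$|v|\le r,\quad Br^2\le\gamma,\quad\int s\,vv^\top d\Xi\preceq(1-3\gamma)I,\quad\Big|\int H_k\,d\pi_o\Big|\le Br^{q+1-k}\ \ (2\le k\le q).$$
*Let $(o_i,w_i,s_i)$ be the points of a Poisson process of intensity $\Xi$. Put $v_i=v(o_i)$, $Q=I-\sum s_iv_iv_i^\top$ and $b=\int wv\,d\Xi$. Then*
$$p:=\mathbb P[Q\not\succeq2\gamma I]\le2d\exp\big(-\gamma^2/(2Br^2)\big).$$
*Moreover, $\sum w_iv_i+Q_+^{1/2}Z$ is within $p+c\,\Xi_0(\mathcal O)r^{q+1}$ of $\mathcal N(b,I)$, where $c$ depends only on $q,B,\gamma$.*

**Proof.** The bound on $p$ is (7.1) with $x=\gamma$.

Fix a measurable $f$ with values in $[0,1]$, and let $\Phi(x,Q')=\mathbb Ef(x+Q'^{1/2}Z)$. Write $\partial_v$ for the derivative in $x$ along $v$. Differentiating the Gaussian density gives, for $Q'\succeq\gamma I$,
$$|\partial_v^j\Phi(x,Q')|\le\sqrt{j!}\,(v^\top Q'^{-1}v)^{j/2}\le\sqrt{j!}\,(r/\sqrt\gamma)^j. \tag{7.2}$$

Let $Q'\succeq2\gamma I$, and consider $z\mapsto\Phi(x+zwv,\,Q'-z^2svv^\top)$ on $[0,1]$. The covariance stays above $\gamma I$. With $\zeta=i\langle v,\xi\rangle$, the characteristic function of this Gaussian law at $\xi$ is that of $\mathcal N(x,Q')$ times $\exp(zw\zeta-z^2s\zeta^2/2)$. Differentiating $k$ times in $z$ multiplies it by $\zeta^kH_k(w-zs\zeta,s)$. This is a polynomial in $\zeta$ with bounded coefficients, whose terms have degrees between $k$ and $2k$. Multiplication by $\zeta$ corresponds to $\partial_v$. Taylor's formula and (7.2) therefore give
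$$\Phi(x+wv,\,Q'-svv^\top)=\sum_{k=0}^q\frac{H_k(w,s)}{k!}\,\partial_v^k\Phi(x,Q')+O(r^{q+1}). \tag{7.3}$$

Give the Poisson points independent uniform arrival times $t_i\in[0,1]$, and set
$$x_t=(1-t)b+\sum_{t_i\le t}w_iv_i,\qquad Q_t=I-\sum_{t_i\le t}s_iv_iv_i^\top .$$
Stop this process when $Q_t\succeq2\gamma I$ first fails. At that time we still have $Q_t\succeq\gamma I$. Before it, the compensator of $\Phi(x_t,Q_t)$ has derivative
$$\int\big[\Phi(x_t+wv,\,Q_t-svv^\top)-\Phi(x_t,Q_t)-w\,\partial_v\Phi(x_t,Q_t)\big]\,d\Xi .$$
Insert (7.3). The terms $k=0,1$ cancel. After integration against $\pi_o$, each remaining term is $O(r^{q+1})$, by (7.2) and the hypothesis on $H_k$. The mean of the stopped process at time $1$ thus differs from $\Phi(b,I)$ by at most $c\,\Xi_0(\mathcal O)r^{q+1}$.

Since $Q_t$ decreases, stopping occurs with probability $p$. In the absence of stopping, the final value is the conditional mean of $f(\sum w_iv_i+Q^{1/2}Z)$ given the points. □

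Let $\pi$ be the law of $(w,s)$, and put $r=n^{-\eta/2}$, so that $nr^{q+1}\le n^{-A}$.

**Proof of (a).** Extend $(X_i)$ to an infinite i.i.d. sequence and use (3.1) for every value of $\nu$. This changes $\hat X$ only on $\{\nu>n\}$, an event of exponentially small probability.

Apply Lemma 2 with $\Xi_0$ equal to $n_1$ times the law of $X$, with $\pi_o=\pi$, and with $v=X\sqrt{n/(1+\varepsilon)}/n_1$. Then $|v|\le r$, and $\int H_k\,d\pi=0$ for $2\le k\le q$. Since $\varepsilon=12\gamma$,
$$\int s\,vv^\top d\Xi\preceq\frac{1+\gamma}{(1+\varepsilon)(1-\gamma)}I\preceq(1-3\gamma)I .$$
As $\mathbb Ew=1$, we have $b=\sqrt{n/(1+\varepsilon)}\,\mathbb EX$. The vector in Lemma 2 is $\sqrt{n/(1+\varepsilon)}\,\hat X$, which proves (a).

**Proof of (b).** Put $n'=(1+\varepsilon)n$, $n_2=(1+\gamma)n$, $v=X/\sqrt{n'}$, $\mu=\sqrt{n'}\,\theta$ and $u=\langle\mu,v\rangle=\langle\theta,X\rangle$. Then $|v|\le r$ and $|u|\le r$. After scaling, we observe $\mathcal N(\mu,I)$.

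Define a joint law $\mathbb J_\theta$ as follows. Draw a Poisson process $(o_i,w_i,s_i)$ with intensity
$$n_2\exp\big(wu(o)-su(o)^2/2\big)\,\Pi_0(do)\,\pi(dw,ds).$$
With $u_i=u(o_i)$ and $Q=I-\sum s_iv_iv_i^\top$, set
$$Y=\mu+\sum(w_i-s_iu_i)v_i+Q_+^{1/2}Z .$$

*The law of $Y$.* Let $\pi_o$ be the image of $e^{wu-su^2/2}\pi$ under $(w,s)\mapsto(w-su,s)$. Then $\int e^{zw-sz^2/2}d\pi_o=\chi(u+z)$, so $\int H_k\,d\pi_o=\chi^{(k)}(u)$. By Lemma 1, this is $1+O(r^q)$ for $k=1$ and $O(r^{q+1-k})$ for $2\le k\le q$. With $\Xi_0=n_2\Pi_0$,
$$\int s\,vv^\top d\Xi\preceq\frac{(1+\gamma)^3}{1+\varepsilon}I\preceq(1-3\gamma)I .$$
Since $X$ is centered, $|b|\lesssim nr^{q+1}$. By Lemma 2, $Y$ is within $O(n^{-A})$ of $\mathcal N(\mu,I)$, and $E=\{Q\succeq2\gamma I\}$ has probability $1-O(n^{-A})$.

*Sufficiency of $Y$.* On $E$, the conditional law of $Y$ given the points is $\mathcal N(\sum w_iv_i+Q\mu,Q)$. Up to a constant depending on $\theta$, the density $d\mathbb J_\theta/d\mathbb J_0$ on $E$ is therefore
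$$\exp\Big(\sum\big(w_iu_i-\tfrac12s_iu_i^2\big)\Big)\exp\Big(\big\langle\mu,Y-\textstyle\sum w_iv_i\big\rangle-\tfrac12\mu^\top Q\mu\Big)=\exp\big(\langle\mu,Y\rangle-\tfrac12|\mu|^2\big).$$
This is a function of $Y$ alone. Hence, under $\mathbb J_\theta[\,\cdot\mid E]$, the conditional law of the points given $Y$ is a kernel that does not depend on $\theta$.

*The output.* Apply this kernel to $\mathcal N(\mu,I)$ and keep only the $o_i$. By the two previous steps, the result is within $O(n^{-A})$ of a Poisson process of intensity $n_2\chi(u)\Pi_0$. This intensity differs from $n_2\Pi_\theta$ by a signed measure of total variation $O(nr^{q+1})$. A Poisson process of intensity $n_2\Pi_\theta$ has at least $n$ points, except with exponentially small probability. Drawing $n$ of them without replacement gives $\Pi_\theta^{\otimes n}$. □

### 7.2. Proof of Theorem 2

We prove a more general form, which is needed for Theorem 3. A *reward* is a bounded, right-continuous, $(\mathcal F_t)$-adapted process $R$ in $\mathbb R^d$, with $R(t)=R(t\wedge D)$ and $R(0-)=0$. Put $\theta=\mathbb ER(\tau)$ and
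$$\Gamma^R=\mathbb V[R(\tau)]+\int(1-F(t))\,\mathbb V[R(\tau)-R(t)\mid D>t]\,\kappa(dt).$$
In (4.1), replace $\varphi(t)dN_i(t)$ by $I(t\le T_i)dR_i(t)$. The integrand is a left-continuous step function, so the integral over $[0,\tau]$ is a finite sum of observed increments. Theorem 2 is the case $R(t)=\int_0^t\varphi\,dN^*$, for which $\Gamma^R=\Gamma^*$.

**Lemma 3.** *Let $R$ be a reward with $|R|\le B$. There are i.i.d. vectors $\theta_j^\circ$ such that*
$$\mathbb P[\theta_j^\circ\ne\hat\theta_j]\le(1-c_Fc_G)^m,\quad|\theta^\circ_j|\le5mB,\quad\mathbb E\theta_j^\circ=\theta,\quad m\mathbb V[\theta_j^\circ]\preceq(1+e_m)\Gamma^R,$$
*where the sequence $e_m\to0$ depends only on $c_F$ and $c_G$.*

Suppose that $B^2\lesssim n^{1-\eta}$, $d\lesssim n^{1-\eta}$ and $\|\Gamma^R\|_{\rm op}\lesssim1$. In the case of Theorem 2, these bounds follow from admissibility and (4.2). Since $n(1-c_Fc_G)^m=O(n^{-A})$, we may replace every $\hat\theta_j$ by $\theta_j^\circ$.

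Let $\zeta_j=\sqrt m(\theta^\circ_j-\theta)$ and $\Sigma=\mathbb V[\zeta_1]$, and let $\bar\zeta$ be the mean of $\zeta_1,\dots,\zeta_{J_0}$. We have $|\zeta_j|^2/J_0\lesssim m^4n^{-\eta}$. Apply (7.1) to the matrices $\zeta_j\zeta_j^\top/J_0$. Apply the bounded differences inequality to $|\bar\zeta|$, whose mean tends to zero. With probability $1-O(n^{-A})$, we get
$$\Big\|\frac1{J_0}\sum_{j\le J_0}\zeta_j\zeta_j^\top-\Sigma\Big\|_{\rm op}\le\frac\varepsilon{12},\qquad|\bar\zeta|^2\le\frac\varepsilon{12}.$$
On this event,
$$\Sigma+\bar\zeta\bar\zeta^\top\preceq\tilde\Sigma\preceq\Sigma+\frac\varepsilon3I. \tag{7.4}$$

Condition on the first $J_0$ batches and assume (7.4). The remaining $X_j$ are i.i.d. with mean $\sqrt m\,\tilde\Sigma^{-1/2}(\theta-\bar\theta)$. The first inequality of (7.4) gives $\mathbb EX_jX_j^\top\preceq I$. Since $\tilde\Sigma\succeq\varepsilon I/4$, we have $|X_j|^2\lesssim m^3n^{1-\eta}$, and so $|X_j|^2\le J_1^{1-\eta/2}$. By Theorem 1(a), $\hat\theta$ is conditionally within $O(n^{-A})$ of $\mathcal N(\theta,\hat\Sigma/n)$.

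Finally, $\hat\Sigma$ is $\tilde\Sigma$ times a factor that exceeds $1$ and tends to $(4+\varepsilon)/(4-\varepsilon)<1+\varepsilon$. Lemma 3 and (7.4) give $\frac\varepsilon4I\preceq\hat\Sigma\preceq(1+\varepsilon)\Gamma^R+\varepsilon I$. □

### 7.3. Proof of Theorem 3

By Assumption 3, $\Gamma^{-1}$ is bounded on $\mathbb L_\infty$. It is then bounded on $\mathbb L_1$ by symmetry, and on $\mathbb L_2$ by interpolation. Hence $\langle g,\Gamma g\rangle$ is of the order of $\|g\|^2$. It also follows that $\Gamma^{-1}V$ is admissible, with $\eta/2$ in place of $\eta$.

**Proof of (a).** Take a basis $(g_k)$ of $V$ with $\langle g_k,\Gamma g_l\rangle=I(k=l)$. The process $R(t)=(M_t^{g_k})_k$ is a reward with $|R|^2\lesssim n^{1-\eta}$. Under every $(P,G)\in\mathcal U(\delta)$, its final value has mean $\theta=(\int g_k(\lambda-\lambda_0))_k$. These pairs satisfy Assumption 2 with constants $c_F/2$, $c_G/2$, $c_\tau$ and $2c_\lambda$.

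For $g=\sum a_kg_k$, let $\omega(t)=\mathbb E_0(M^g_\tau-M^g_t)^2$. This function is nonincreasing, and it is at most $\mathbb E_0(M_\tau^g)^2\le|a|^2$. Let $\kappa_G$ be the measure associated with $G$. Its distribution function differs from that of $\kappa$ by at most $2\delta/c_G^2$. Bounding variances by second moments gives
$$a^\top\Gamma^Ra\le(1+\delta)\Big(\mathbb E_0(M_\tau^g)^2+\int\omega\,d\kappa_G\Big)\le(1+\delta)\Big(1+\frac{2\delta}{c_G^2}\Big)|a|^2 .$$

Apply Section 7.2 with $\varepsilon/4$ in place of $\varepsilon$. For $\delta$ small enough, $\hat\Sigma\preceq I/(1-\varepsilon)$ with probability $1-O(n^{-A})$. Add to $\hat\theta$ the known vector $(\int g_k\lambda_0)_k$ and Gaussian noise of covariance $(I/(1-\varepsilon)-\hat\Sigma)_+/n$. This proves (a).

**Proof of (b).** We first compute the likelihood of one observation. With $C'=C\wedge\tau$, the conditional mean of $S_g$ given $C$ and the history up to $C$ is
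$$\psi_g=M^g_{C'}+\int_{[0,C')}(M^g_{C'}-M^g_t)\,\kappa(dt)=\frac{M^g_{C'}}{1-G_0(C'-)}-\int_{[0,C')}M_t^g\,\kappa(dt).$$
Since $M^g$ is constant after $D$, we may replace $C$ by $T$ in the first expression. So $\psi_g$ is a function of the observation. For $h=\Gamma g$, the likelihood ratio of one observation under $(P_h,G_0)$ is therefore $1+\psi_g$.

Now integrate the second expression over $C$, using
$$(1-G_0(t))\,\kappa(dt)=\frac{dG_0(t)}{1-G_0(t-)}.$$
The two integrals over $[0,\tau)$ cancel, which leaves $\mathbb E_0[\psi_g\mid N^*,D]=M_\tau^g$. Consequently,
$$\mathbb E_0[\psi_f\psi_g]=\mathbb E_0[\psi_fS_g]=\mathbb E_0[M^f_\tau S_g]=\langle f,\Gamma g\rangle. \tag{7.5}$$

Take a basis $(g_k)$ of $\Gamma^{-1}V$ that is orthonormal for $\Gamma$, and let $X=(\psi_{g_k})_k$. This vector is centered, has covariance $I$, and satisfies $|X|^2\lesssim n^{1-\eta}$. For $h=\sum\theta_k\Gamma g_k$, the likelihood ratio is $1+\langle\theta,X\rangle$, with $|\langle\theta,X\rangle|\lesssim\|h\|_\infty$. Under $\mathcal G_{(1+\varepsilon)n}(\lambda_0+h)$, the vector $(Y(g_k)-\int g_k\lambda_0)_k$ has law $\mathcal N(\theta,I/((1+\varepsilon)n))$. Theorem 1(b), with $\eta/2$ in place of $\eta$, completes the proof. □

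### 7.4. Proof of Corollary 1

Let $h\in\mathcal H$, and let $h'\in V$ be its approximation. For $k\le2n$, the laws $\mathcal G_k(\lambda_0+h)$ and $\mathcal G_k(\lambda_0+h')$ are within $O(\sqrt n\Delta)$. The same is true of the samples under $P_h$ and $P_{h'}$. Indeed, the likelihood ratios of one observation exceed $1/2$, so by (7.5) the squared Hellinger distance per observation is $O(\Delta^2)$. Theorem 3(b) thus holds for all $h\in\mathcal H$ with error $r_n$. Composing a decision rule with this randomization gives the first inequality.

For $h'\in V$, the likelihood ratio of $\mathcal G_k(\lambda_0+h')$ to $\mathcal G_k(\lambda_0)$ depends only on $Y(\Gamma^{-1}h')$. The restriction of $Y$ to $\Gamma^{-1}V$ is therefore sufficient for these shifts, and a randomization rebuilds the whole process from it. For $h\in\mathcal H$, this randomization has error $O(\sqrt n\Delta)$. Theorem 3(a), applied to $\Gamma^{-1}V$, gives the second inequality.

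For a Hölder ball, we may assume that $\beta\le1$, and decrease $\eta$ so that $2\beta(1-\eta)>1$. Take for $V$ the histograms on $\lfloor\tau n^{1-\eta}\rfloor$ equal intervals, and for $h'$ the projection of $h$. Then $\sqrt n\Delta\to0$. □

### 7.5. Proofs of Proposition 1 and Corollary 2

**Proof of Proposition 1.** Let $\alpha\le c_\alpha$ be the intensity. Compensating the later of two events shows that the second factorial moment measure has a density $\varrho\le c_\alpha^2$. Thus
$$\mathbb E_0N^*(g_{>t})^2=\int_t^\tau g^2\lambda_0+\iint_{(t,\tau]^2}g(x)g(y)\varrho(x,y)\,dx\,dy. \tag{7.6}$$
To obtain $\mathbb E_0(M_\tau^g-M_t^g)^2$, we subtract the second moment of $\int_t^\tau g(x)\mathbb E_0[\alpha(x)\mid\mathcal F_t]dx$. This is a quadratic form in $g$ with kernel bounded by $c_\alpha^2$. The term $\mathbb E_0(M^g_\tau)^2$ is treated likewise. Since $1+\kappa([0,x))=1/(1-G_0(x-))$, formula (4.3) gives $\Gamma=\sigma^2+K_1$.

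Suppose that $\Gamma g=0$ with $g\in\mathbb L_2$. Then $g=-K_1g/\sigma^2$ is bounded, and $N^*(g)$ is almost surely constant. After time $0$, and after each event, the conditional probability of no further event up to $\tau$ is at least $e^{-c_\alpha\tau}$. The constant is therefore $0$, and the sum of $g$ over the first $k$ events vanishes almost surely for every $k$. Hence $\int g^2\lambda_0=0$, and $g=0$.

By the Fredholm alternative, $\Gamma$ is invertible on $\mathbb L_2$. If $\Gamma g$ is bounded, so is $g=(\Gamma g-K_1g)/\sigma^2$. This proves Assumption 3. The operator $K_2=-\sigma^{-2}K_1\Gamma^{-1}$ is bounded from $\mathbb L_1$ to $\mathbb L_\infty$, so it has a bounded kernel.

For the last claim, use the first inequality of (4.2), the bound $dP/dP_0\le1+\delta$, and (7.6). Replacing $G$ by $G_0$ in the result costs $O(\delta)\|g\|^2$. The kernel of $K_3$ is $\varrho(x,y)/(1-G_0((x\wedge y)-))$. □

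**Proof of Corollary 2.** If $g$ is supported in an interval $U$, then $|\langle g,K_jg\rangle|\lesssim\|g\|_1^2\le|U|\,\|g\|^2$. For $U$ small, $\sigma^2$ is uniformly close to $\sigma^2(t_0)$ on $U$. Part (a) then follows from Theorem 2 and Proposition 1.

For $U$ small we also have, for all $h\in V$,
$$(1+\varepsilon)\langle h,\Gamma^{-1}h\rangle\le\frac{\|h\|^2}{(1-\varepsilon)\sigma^2(t_0)} .$$
A Gaussian shift with a finite-dimensional parameter can be randomized into any Gaussian shift with a smaller information matrix, by sufficiency and addition of noise. Part (b) thus follows from Theorem 3(b).

For (c), we follow Brown and Low (1996). Let $h_n(t)=u^\beta f((t-t_0)/u)$, with $u=(c_0\log n/n)^{1/(2\beta+1)}$. Here $f$ is a smooth, compactly supported function in the Hölder ball, with $f(0)>0$. For small $\eta$, part (b) applies to the span of $h_n$.

Subtract $\lambda_0(t_0)$ from the estimator and truncate it to $[0,h_n(t_0)]$, which increases neither risk. By (b), we obtain a statistic $W$ in the Gaussian model with the same two risks up to $O(n^{-a-1})$. For small $c_0$, the Gaussian likelihood ratio has second moment at most $n^a$. Hence
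$$\mathbb E_{h_n}W\le(n^a\,\mathbb E_0W^2)^{1/2}\lesssim n^{-\beta/(2\beta+1)}=o(h_n(t_0)).$$
The squared bias under $h_n$ is therefore $(1+o(1))h_n(t_0)^2$. □

### 7.6. Proof of Corollary 3

Put $s=\Lambda(\tau)/\tau$ and
$$k(s,L,n)=\Big(\frac{Ln(\beta+1)(2\beta+1)}{s\beta}\Big)^{1/(2\beta+1)},\qquad\text{so that}\quad\rho_n=\frac{s\beta\,k(s,L,n)}{(\beta+1)n}.$$

**Upper bound.** By Theorem 2 and the final projection, we may discard events of probability $O(n^{-4})$ and treat $\xi=\hat\theta-\theta$ as Gaussian given $\hat\Sigma$. The eigenvalues of $\hat\Sigma$ are bounded above and below. Proposition 1, the compactness of $K_3$ and the Riemann-Lebesgue lemma give
$$t_B\le|B|\,\big(s+c(\varepsilon+\delta)+o(1)\big)/n .$$
By Gaussian concentration, outside an event of probability $O(n^{-4})$, all blocks satisfy
$$\big||\xi_B|^2-t_B\big|\lesssim t_B/\log n,\qquad|\langle\theta_B,\xi_B\rangle|\lesssim|\theta_B|\sqrt{t_B}/\log n .$$

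Let $x=|\theta_B|^2/t_B$. Then $|\hat\theta_B|^2/t_B=(1+x)(1+O(1/\log n))$. If the block is set to zero, then $x\le2\log^{-1/2}n$ and the loss is $xt_B$. Otherwise $x\ge\frac12\log^{-1/2}n$, and the shrinkage factor $a$ satisfies $a\sim x/(1+x)$ and $1-a\sim1/(1+x)$, uniformly. In both cases the loss on the block is at most
$$(1+o(1))\frac{x\,t_B}{1+x}=(1+o(1))\min_a\big\{(1-a)^2|\theta_B|^2+a^2t_B\big\}.$$

Choose $a=(1-(\min B/k_*)^\beta)_+$, with $k_*=k(s,L,n)=o(\sqrt n)$. The coordinates $k>\log^4n$ of $\lambda$ contribute at most $L+o(1)$ to $\mathcal S_\beta(\lambda)$. The total squared bias, including the coordinates beyond $\sqrt n$, is thus at most $(L+o(1))k_*^{-2\beta}$. The variance terms sum to at most
$$\big(s+c(\varepsilon+\delta)+o(1)\big)\frac{k_*}n\int_0^1(1-y^\beta)^2dy .$$
The unshrunk coordinates contribute $O(\log^4n/n)$. Adding these three terms gives the upper bound.

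**Lower bound.** Fix a small $\varepsilon$. The function $\sigma$ is Riemann integrable and bounded below. So there is a positive trigonometric polynomial $\sigma_1$ with $\sigma_1^2\le(1-\varepsilon)\sigma^2$ and $s_1:=\int\sigma_1^2/\tau\ge(1-2\varepsilon)s$.

Let $n'=(1+\varepsilon)n$, $k_*=k(s_1,(1-\varepsilon)L,n')$ and $\bar k=2\lfloor k/2\rfloor$. Take the prior
$$h=\sigma_1\sum_k\sqrt{b_k}\,Z_k\varphi_k,\qquad b_k=\frac1{n'}\big((k_*/\bar k)^\beta-1\big)_+\ \text{ if }\bar k>\log n,$$
with $b_k=0$ otherwise. For small $\eta$, it is supported by an admissible space.

Multiplication by $\sigma_1$ moves frequencies by a bounded amount, and $\varphi_{2j}^2+\varphi_{2j+1}^2=2/\tau$. Hence $\mathbb E\mathcal S_\beta(h)\sim s_1\sum k^{2\beta}b_k\to(1-\varepsilon)L$. As a quadratic form in $(Z_k)$, $\mathcal S_\beta(h)$ has norm $O(1/k_*)$. Also $\sum b_k\lesssim n^{-\beta/(2\beta+1)}$. By Gaussian concentration, for small $\eta$ we have $\mathcal S_\beta(h)\le L$ and $\|h\|_\infty\le n^{-\eta}$ with prior probability $1-O(n^{-4})$.

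We may restrict attention to estimators within $\mathbb L_2$-distance $\sqrt L$ of $\lambda_0$. By Theorem 3(b), and the Cauchy-Schwarz inequality on the exceptional event, their maximal MISE is at least the Bayes risk in $\mathcal G_{n'}$ minus $O(n^{-2})$.

The prior charges only high frequencies and $K_2$ is compact. So $\langle h,\Gamma^{-1}h\rangle\le\int h^2/\sigma_1^2$ on its support. The Bayes risk can therefore only decrease if we observe instead $h/\sigma_1$ in white noise of variance $1/n'$. In that model, the posterior variance of $h(t)/\sigma_1(t)$ does not depend on $t$, and the Bayes risk is
$$s_1\sum_k\frac{b_k}{1+n'b_k}\sim\frac{s_1\beta k_*}{(\beta+1)n'} .$$
Letting $\varepsilon\to0$ ends the proof. □

## 8. Technical Lemmas

**Proof of Lemma 1.** Let $x_0,\dots,x_q$ be the Gauss-Hermite nodes for the standard normal law. The quadrature weights are positive, sum to one, and give mean zero to $H_k(\cdot,1)$ for $1\le k\le q$. The matrix $(H_k(x_j,1))_{0\le j,k\le q}$ is invertible. Hence, for every small enough vector $(b_1,\dots,b_q)$, there is a probability vector $(p_j)$ with $\sum_jp_jH_k(x_j,1)=b_k$ for $1\le k\le q$.

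Let $B$ be large and put $p=\gamma/B^2$. Take $(w,s)=(1,1)$ with probability $1-p$, and $(w,s)=(Bx_j,B^2)$ with probability $pp_j$. Then $\mathbb Es\le1+\gamma$. By homogeneity,
$$\mathbb EH_k(w,s)=(1-p)H_k(1,1)+pB^kb_k .$$
We need this to equal $1$ for $k=1$, and $0$ for $2\le k\le q$. Since $H_1(1,1)=1$ and $H_2(1,1)=0$, the solution is
$$b_1=\frac1B,\qquad b_2=0,\qquad b_k=-\frac{(1-p)H_k(1,1)}{\gamma B^{k-2}}\quad(3\le k\le q).$$
This vector tends to zero as $B\to\infty$, so it is small enough for large $B$. □

**Proof of Lemma 3.** Consider one batch. To order tied censoring times, write $C_i=t_{U_i}$, where $t_u=G^{-1}(u)$ and the $U_i$ are independent uniform variables, independent of all the $(N_i^*,D_i)$. For $0<u\le G(\tau)$, let
$$\mathcal Y_u=\{i:U_i\ge u,\ D_i>t_u\},\qquad y_u=|\mathcal Y_u|,\qquad r_i(u)=R_i(\tau)-R_i(t_u).$$
Let $\bar r(u)$ be the mean of the $r_i(u)$ over $\mathcal Y_u$. Call $i$ a *removal* if $U_i\le G(\tau)$, $D_i>C_i$ and $y_{U_i}\ge2$. Let $a_u$ be $1/m$ times the product of $y_{U_i}/(y_{U_i}-1)$ over the removals with $U_i<u$. The product $a_uy_u$ never increases, so it is at most $1$. Define
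$$\theta^\circ=\frac1m\sum_iR_i(\tau)+\sum_{\text{removals }i}\Big[\frac{a_uy_u}{y_u-1}\big(\bar r(u)-r_i(u)\big)\Big]_{u=U_i}. \tag{8.1}$$
Then $|\theta^\circ|\le5mB$.

*Agreement with the estimator.* Suppose that some $T_i$ exceeds $\tau$. This fails with probability at most $(1-c_Fc_G)^m$. Every observed censoring in $[0,\tau]$ is then a removal. At a removal, the Kaplan-Meier weight of the censored subject falls by $a_u$, and that of every other subject in $\mathcal Y_u$ rises by $a_u/(y_u-1)$. Subjects who have died have no further increments. Summation by parts shows that the batch estimator equals (8.1).

*Mean and variance.* Condition on all the $(N^*_i,D_i)$ and let $u$ increase. Each $U_i$ has hazard $du/(1-u)$, and $\sum_{i\in\mathcal Y_u}(\bar r(u)-r_i(u))=0$. The second sum in (8.1) is thus the final value of a centered martingale. This gives $\mathbb E\theta^\circ=\theta$, and shows that the two sums are uncorrelated.

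For fixed $u$, both $a_u$ and $\mathcal Y_u$ are determined by the $U_i$ and the deaths up to time $t_u$. Given these, the $r_i(u)$ with $i\in\mathcal Y_u$ are i.i.d., with covariance $\Omega(t_u)$, where $\Omega(t)=\mathbb V[R(\tau)-R(t)\mid D>t]$. Their centered sum of squares has mean $(y_u-1)\Omega(t_u)$. Therefore
$$m\mathbb V[\theta^\circ]=\mathbb V[R(\tau)]+\int_0^{G(\tau)}\mathbb E[W_u]\,\Omega(t_u)\frac{du}{1-u},\qquad W_u=\frac{m(a_uy_u)^2}{y_u-1}I(y_u\ge2). \tag{8.2}$$

*The limit of $\mathbb EW_u$.* The following limits, as $m\to\infty$, are uniform in $u$ and $(P,G)$. The variable $y_u$ is binomial with success probability $(1-u)(1-F(t_u))\ge c_Fc_G$. The process $\log(ma_u)$ has compensator
$$\int_0^uy_x\log\frac{y_x}{y_x-1}\,I(y_x\ge2)\,\frac{dx}{1-x},$$
which tends in probability to $-\log(1-u)$. Its martingale part has variance $O(1/m)$. Hence $ma_u\to1/(1-u)$ and $W_u\to(1-F(t_u))/(1-u)$ in probability. Moreover, $W_u\le3m/(y_u+1)$, which has a bounded second moment. Since the limit is at least $c_F$,
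$$\mathbb EW_u\le(1+e_m)\frac{1-F(t_u)}{1-u},\qquad e_m\to0 .$$
The image of $du/(1-u)^2$ under $u\mapsto t_u$ is $\kappa$. So (8.2) gives $m\mathbb V[\theta^\circ]\preceq(1+e_m)\Gamma^R$. □
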